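# Representative Subset Selection under Convex Budgets: Optimal Exponents for Streams and Sliding Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Representative subset selection (RSS) is often modeled as monotone submodular maximization under $d$ knapsack constraints. We study the problem when the joint usage of $d$ resources must lie in an arbitrary down-closed convex set. We determine the exponent of the best worst-case one-pass ratio in two regimes. Suppose that every element uses between a $\gamma$ and a $\delta$ fraction of the budget, that $1/\gamma$ and the spread of the utilities are polynomial in $d$, and that $2^\mu/\gamma$ elements can be buffered, where $16\log d\le\mu=o(d)$. If $\delta\le1/\sqrt{d\mu}$, the optimal ratio is $(\mu/d)^{1/2\pm o(1)}$. If $\delta$ is a constant and $\mu=d^{o(1)}$, it is $d^{-1\pm o(1)}$. Both ratios are attained over sliding windows by one framework, ConvexWindow, whose buffer size does not depend on the window size. The matching lower bounds hold for randomized algorithms on append-only streams, even when the utility of a set is its cardinality.**

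***Index Terms*—Submodular maximization; convex budget; data stream; sliding window; space lower bound**

## I. Introduction

RSS summarizes a large dataset by a few of its elements. The quality of a summary is usually a monotone submodular function, and the summary must respect a budget. On a stream, an algorithm must also decide which elements to keep before it sees the rest. For one resource, the price of this restriction is known. The best one-pass ratio with small memory is $1/2$, both for a cardinality constraint [2], [3] and for a knapsack [4]. For $d$ knapsacks, Wang, Li, and Tan [1] improved the ratio of [5] to $\frac{1-\varepsilon}{1+d}$, where $\varepsilon$ includes the largest cost $\delta$ of an element. They also extended it to sliding windows. Their aim was a framework for the varied constraints met in applications. Two questions remain on the way to that aim.

First, resources often interact. A summary may have to fit in each of exponentially many load scenarios. Its demands may have to be routable in a network, or divisible among servers with different capabilities. In such cases the permitted usage vectors form a down-closed convex set in $\mathbb R^d$, which we call a *convex budget*. Treating every facet as a knapsack gives a guarantee that deteriorates with the number of facets. Replacing every cost vector by one scalar gives a ratio of order $1/d$. Is that loss necessary?

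Second, a streaming algorithm may keep more elements than it outputs. How much does a larger buffer improve the ratio?

The closest work on general budgets concerns irrevocable online decisions. Fractional packing admits a competitive ratio logarithmic in the number of constraints [6]. Good ratios are also known for $\ell_p$ norms and other norms with suitable gradient properties [7], [8]. For linear utilities and infinitesimal costs, combining the $\ell_2$ case with John's ellipsoid gives order $1/\sqrt d$, given an estimate of the optimum. These results do not address the effect of a buffer. Norm budgets have also been studied offline [9].

**Our Contribution.** We answer both questions, up to subpolynomial factors, in the following regimes. Here $16\log d\le\mu=o(d)$, and $1/\gamma$ and the spread of the utilities are polynomial in $d$.

| Largest cost | Buffer size | Optimal worst-case ratio |
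|---|---|---|
| $\delta\le1/\sqrt{d\mu}$ | $2^\mu/\gamma$ | $(\mu/d)^{1/2\pm o(1)}$ |
| constant $\delta$ | $2^\mu/\gamma$ with $\mu=d^{o(1)}$ | $d^{-1\pm o(1)}$ |

Thus, for constant $\delta$, the order $1/d$ of [1] is essentially the best possible for convex budgets. For small costs and polynomial memory the answer is $d^{-1/2\pm o(1)}$, and improving this exponent takes a buffer of size $2^{d^{\Omega(1)}}$.

We first give ConvexStream, which runs threshold rules with many price vectors and learns from its own candidates where the prices should be centered. We then extend it to ConvexWindow for sliding windows. Finally, we construct budgets on which no algorithm does substantially better. To our knowledge, neither the tradeoff nor the lower bounds were previously known for streaming RSS. Optimality refers to the worst convex budget, and particular budgets such as boxes can be easier.

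## II. Problem Formulation

**Data Streams.** Elements $v_1,v_2,\ldots$ arrive in an arbitrary order that is fixed in advance, and each is read once. The active window $A_t$ holds the last $W$ elements at time $t$. An append-only stream is the case in which $W$ exceeds the stream length. We measure space by the number of buffered elements. An algorithm may output only buffered elements, and it cannot recover a discarded one. Our lower bounds allow unlimited computation and unlimited side information about the past. Logarithms are to base 2 unless written $\ln$.

**RSS under a Convex Budget.** The utility $f$ is monotone and submodular, with $f(\varnothing)=0$. We write $\Delta_f(v|S)=f(S\cup\{v\})-f(S)$. Each element has a cost vector $c(v)\in\mathbb R^d_{\ge0}$, and $c(S)=\sum_{v\in S}c(v)$.

**Definition 1** (Convex Budget)**.** *A convex budget is a compact convex set $K\subseteq\mathbb R^d_{\ge0}$ that contains a strictly positive vector and is down-closed: $0\le y\le x\in K$ implies $y\in K$. For $z\ge0$, let $\|z\|=\min\{s\ge0:z\in sK\}$.*

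The budget is known in advance. At time $t$, the problem is

$$\text{maximize } f(S)\quad\text{s.t.}\quad S\subseteq A_t,\ \ c(S)\in K. \tag{1}$$

Its optimal value is $\mathrm{OPT}_t$. The $d$-knapsack constraint is the case $K=[0,1]^d$. An algorithm has ratio $\rho$ if its output $S_t$ is always feasible and $\mathbb E f(S_t)\ge\rho\,\mathrm{OPT}_t$ for every $t$.

We assume known bounds $0<\gamma\le\|c(v)\|\le\delta\le1$. We also assume that every nonzero singleton utility lies in a known range $[f_{\min},f_{\max}]$, whose spread is $\Theta=f_{\max}/f_{\min}$. Convex programs in $d$ variables, and their duals, are treated as exact primitives.

**Normalization.** We use Lozanovskii's normalization [10]. Let $u$ maximize $\sum_j\ln x_j$ over $K$. First-order optimality gives $\sum_jx_j/u_j\le d$ for all $x\in K$. After rescaling the resources so that $u=\mathbf 1$,

$$\mathbf 1\in K,\qquad |x|_1\le d\ \text{ for all }x\in K. \tag{2}$$

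Consequently $\|z\|\le|z|_\infty\le|z|_1$, and a feasible set has at most $d/\gamma$ elements. The set of *dual prices* is

$$P=\{q\ge0:\langle q,x\rangle\le1\text{ for all }x\in K\}.$$

By convex duality, $\|z\|=\max_{q\in P}\langle q,z\rangle$ for $z\ge0$. By (2), $|q|_1\le1$ for every $q\in P$.

## III. The ConvexWindow Framework

**Overview.** ConvexStream receives a target $\tau>0$ and reads elements until it can return a solution of expected utility $\Omega(\tau)$. While it has not returned, the optimum of the elements read so far is at most $R\tau$, for a factor $R$ given below. ConvexWindow runs it for a geometric sequence of targets and restarts each instance when it returns.

**The ConvexStream Algorithm** has an integer parameter $m\in[1,d]$ that controls its memory. Put

$$r=\frac dm,\qquad \eta=\sqrt{\frac{\ln(2r)}{r}},\qquad \phi=\frac\eta m,\qquad \Gamma=\{n\in\mathbb Z_{\ge0}^d:|n|_1\le m\}.$$

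Then $|\Gamma|=\binom{d+m}{m}\le(6r)^m$. An element is *light* if $|c(v)|_1\le1/4$, and *heavy* otherwise. Heavy elements go to one candidate $T_0$ of at most $k_0=\lfloor1/\delta\rfloor$ elements.

Light elements are processed in *epochs*. Each epoch has an *anchor* $a\in P$ and one candidate $T_p$ for every price vector in

$$\Pi(a)=\{\,2a+\phi(2\cdot\mathbf 1+n)+2n'/m\ :\ n,n'\in\Gamma\,\}.$$

A candidate accepts an element whose gain is at least $\tau$ times its price. When its utility reaches $\tau$, it is *closed* and placed in a pool $\mathcal T$. The pool defines a shrinking compact convex set

$$Q(\mathcal T)=\{q\in P:\langle q,c(T)\rangle\ge2\text{ for all }T\in\mathcal T\}.$$

If this set becomes empty, a mixture of the closed candidates is nearly feasible and can be rounded. Until then, progress is measured by the differentiable convex potential

$$\Psi(q)=\sum_{j=1}^d\int_0^{q_j}\log\Big(1+\frac{\min\{s,1/m\}}{\phi}\Big)\,ds .$$

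Since $|q|_1\le1$, we have $0\le\Psi\le\log(1+1/\eta)$ on $P$.

The acceptance rule is the threshold rule of [1], [2]. ConvexStream differs from those algorithms in two ways. Its candidates need not be feasible, and its prices are learned from the pool. The potential argument follows the entropy-projection analysis of totally corrective boosting [11].

---
**Algorithm 1** ConvexStream

**Input:** A stream, target $\tau$, parameter $m$

1. $\mathcal T\gets\varnothing$, $T_0\gets\varnothing$, $a\gets0$. Open an empty $T_p$ for each $p\in\Pi(a)$.
2. **for** each arriving element $v$ **do**
3. &emsp;**if** $f(\{v\})\ge\tau$ **then return** $\{v\}$
4. &emsp;**if** $v$ is heavy **then**
5. &emsp;&emsp;**if** $\Delta_f(v|T_0)\ge\tau/k_0$ **then** add $v$ to $T_0$
6. &emsp;&emsp;**if** $f(T_0)\ge\tau$ **then return** $T_0$
7. &emsp;**else**
8. &emsp;&emsp;**for** each open $T_p$ **do**
9. &emsp;&emsp;&emsp;**if** $\Delta_f(v|T_p)\ge\tau\langle p,c(v)\rangle$ **then** add $v$ to $T_p$
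10. &emsp;&emsp;&emsp;**if** $f(T_p)\ge\tau$ **then** close $T_p$ and put it in $\mathcal T$
11. &emsp;&emsp;**if** $Q(\mathcal T)=\varnothing$ **then return** the set given by Lemma 1
12. &emsp;&emsp;$q\gets$ a minimizer of $\Psi$ over $Q(\mathcal T)$
13. &emsp;&emsp;**if** $\Psi(q)>\Psi(a)+\eta$ **then** start a new epoch: discard the open candidates, set $a\gets q$, and open an empty $T_p$ for each $p\in\Pi(a)$

---

The pseudo-code is shown in Alg. 1. Only the rounding in Line 11 is randomized. Theorems 1 and 2 give the guarantees, in terms of

$$E=1+\frac{\log(1+1/\eta)}{\eta},\qquad R=6E+2\eta r+1+8\delta d=O\big(\sqrt{r\log(2r)}+\delta d\big).$$

**Theorem 1.** *If ConvexStream returns a set $S$, then $S$ is feasible and $\mathbb Ef(S)\ge\tau/17$. If it processes a sequence of elements without returning, every feasible subset of that sequence has utility at most $R\tau$.*

**Theorem 2.** *ConvexStream buffers $O(d(6r)^{2m}/\gamma)$ elements. For each arrival, it evaluates $f$ at most $O((6r)^{2m})$ times and solves $O(1)$ convex programs.*

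We need two lemmas. The first combines the sorted alteration of [12] with the analysis of monotone contention resolution in [13]. It uses two standard facts about $F(z)$, the expected utility of a set that contains each $v$ independently with probability $z_v$ [14]. First, $F(sz)\ge sF(z)$ for $s\in[0,1]$. Second, $F(z)\ge(1-1/e)\,\mathbb Ef(T)$ for every random set $T$ with marginals $z$.

**Lemma 1.** *If $Q(\mathcal T)=\varnothing$, one can draw a feasible set $S\subseteq\bigcup_{T\in\mathcal T}T$ with $\mathbb Ef(S)\ge\tau/17$.*

*Proof.* We have $\max_{q\in P}\min_{T\in\mathcal T}\langle q,c(T)\rangle<2$. By the minimax theorem, some distribution on $\mathcal T$ satisfies $\|\mathbb E\,c(T)\|<2$. Let $z$ be its marginals. Form a set $X$ by sampling each $v$ independently with probability $z_v/8$. Every closed candidate has utility at least $\tau$, so $\mathbb Ef(X)\ge(1-1/e)\tau/8$.

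Put $\bar c=\mathbb E\,c(X)$ and $y=2\bar c+\frac12\mathbf 1$. Since $\|\bar c\|\le1/4$, we have $y\in K$. Delete $v\in X$ if, for some $j$ with $c_j(v)>0$,

$$\sum_{v'\in X:\ c_j(v')\le c_j(v)}c_j(v')>y_j .$$

Let $S$ be the remaining set. Applying the test to a member of $S$ with the largest $j$-th cost shows $c_j(S)\le y_j$. Hence $S$ is feasible.

Condition on $v\in X$. The terms of the sum with $v'\ne v$ have total mean at most $\bar c_j$ and total variance at most $c_j(v)\bar c_j$. As $v$ is light, Chebyshev's inequality bounds the probability that resource $j$ deletes $v$ by

$$\frac{c_j(v)\,\bar c_j}{(\bar c_j+1/4)^2}\le c_j(v).$$

Summing over $j$ shows that $v$ survives with probability at least $3/4$.

Order the elements, and let $X_{<v}$ be the part of $X$ before $v$. Submodularity gives $f(S)\ge\sum_{v\in S}\Delta_f(v|X_{<v})$. Given $v\in X$, both this gain and the indicator of $v\in S$ are nonincreasing functions of $X$. By Harris's inequality they are nonnegatively correlated. Therefore $\mathbb Ef(S)\ge\frac34\,\mathbb Ef(X)\ge\tau/17$. ∎

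The second lemma shows that $\Pi(a)$ covers every dual price that can become the minimizer without ending the epoch.

**Lemma 2.** *Let $a$ be the current anchor, and let $q\in Q(\mathcal T)$ satisfy $\Psi(q)\le\Psi(a)+\eta$. Then some $p\in\Pi(a)$ satisfies $q\le p\le2a+2q+2\phi\mathbf 1$.*

*Proof.* When it was chosen, $a$ minimized $\Psi$ over a convex set containing $q$. Hence $\langle\nabla\Psi(a),q-a\rangle\ge0$, and

$$\Psi(q)-\Psi(a)-\langle\nabla\Psi(a),q-a\rangle\le\eta .$$

The left side is a sum of nonnegative terms $D_j$, one per coordinate. Define $\xi_j=\max\{0,q_j-2a_j-\phi\}$ if $q_j<1/m$, and $\xi_j=0$ otherwise. If $\xi_j>0$, then

$$D_j=\int_{a_j}^{q_j}\log\frac{s+\phi}{a_j+\phi}\,ds\ge\xi_j,$$

because the integrand is at least 1 for $s\ge2a_j+\phi$. Thus $|\xi|_1\le\eta=m\phi$.

It follows that $n=\lfloor\xi/\phi\rfloor$ and $n'=\lfloor mq\rfloor$ belong to $\Gamma$. Let $p$ be their price vector. If $q_j<1/m$, then $n'_j=0$, $\phi n_j\le q_j$, and $q_j\le2a_j+\phi+\xi_j\le p_j$. Otherwise $n_j=0$ and $q_j\le2n'_j/m\le2q_j$. Both bounds on $p$ follow. ∎

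*Proof of Theorem 1.* The sets returned in Lines 3 and 6 have utility at least $\tau$. They have at most $k_0$ elements, so they are feasible. Lemma 1 covers Line 11.

An element that reaches Line 9 has singleton utility below $\tau$. Summing the acceptance conditions therefore gives, for every open or closed candidate,

$$\tau\langle p,c(T_p)\rangle\le f(T_p)<2\tau. \tag{3}$$

Now suppose that the algorithm has not returned, and let $O$ be a feasible set of processed elements. By (2), $O$ has at most $4d$ heavy elements. Each has gain below $\tau/k_0$ with respect to $T_0$. Their joint utility is thus at most $\tau+4d\tau/k_0\le(1+8\delta d)\tau$.

Every new anchor raises $\Psi$ by more than $\eta$, so there are at most $E$ epochs. The elements that ended epochs have total utility at most $E\tau$. Let $O_i$ consist of the other light elements of $O$ in epoch $i$.

If $O_i$ is nonempty, consider the state just after its last element was processed. The minimizer $q$ of Line 12 satisfies the hypothesis of Lemma 2. Let $p\ge q$ be the price vector that the lemma provides. If $T_p$ were closed, we would have $\langle p,c(T_p)\rangle\ge\langle q,c(T_p)\rangle\ge2$, contrary to (3). So $T_p$ is open, has utility below $\tau$, and has examined all of $O_i$. By monotonicity and submodularity,

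$$f(O_i)\le f(T_p)+\tau\langle p,c(O_i)\rangle\le\tau\big(5+2\phi\,|c(O_i)|_1\big).$$

The last step uses $a,q\in P$ and $c(O_i)\in K$. Finally, $\sum_i|c(O_i)|_1\le d$ and $\phi d=\eta r$. Subadditivity gives $f(O)\le R\tau$. ∎

*Proof of Theorem 2.* Every element has price at least $2\phi|c(v)|_1\ge2\phi\gamma$. By (3), a candidate $T_p$ has at most $1/(\phi\gamma)$ elements. At most $E|\Gamma|^2$ such candidates are created, and $E/\phi=O(d)$. The candidate $T_0$ has at most $1/\gamma$ elements. The work per arrival can be read from Alg. 1. ∎

**The ConvexWindow Framework** uses subadditivity to pass from streams to windows at a constant-factor loss, as in earlier sliding-window reductions [15]–[17]. Its targets are $\tau=2^if_{\min}$ for $0\le i\le\lceil\log(d\Theta/\gamma)\rceil$. For each target, it keeps a running instance of ConvexStream, the last returned solution $S_\tau$, and a checkpoint $x_\tau$. No element of $S_\tau$ arrived before $x_\tau$. A target is *valid* at time $t$ if its checkpoint exists and lies in the active window. The pseudo-code is shown in Alg. 2.

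---
**Algorithm 2** ConvexWindow

**Input:** A stream, window size $W$, parameter $m$

1. Start an instance of ConvexStream for each target.
2. **for** $t\gets1,2,\ldots$ **do**
3. &emsp;**for** each target $\tau$ **do**
4. &emsp;&emsp;Feed $v_t$ to the instance for $\tau$.
5. &emsp;&emsp;**if** it returns a set **then**
6. &emsp;&emsp;&emsp;Store the set as $S_\tau$.
7. &emsp;&emsp;&emsp;Set $x_\tau\gets t$ if it returned in Line 3 of Alg. 1. Otherwise set $x_\tau$ to the arrival time of the first element it read.
8. &emsp;&emsp;&emsp;Replace the instance by a fresh one.
9. &emsp;Output $S_\tau$ for the largest valid $\tau$, or $\varnothing$ if none is valid.

---

**Theorem 3.** *For every convex budget and every integer $m\in[1,d]$, ConvexWindow has ratio at least*

$$\frac1{34(2R+1)}=\Omega\bigg(\frac1{\sqrt{(d/m)\log(2d/m)}+\delta d}\bigg).$$

*It makes one pass and buffers $O\big(d\,(6d/m)^{2m}\,\gamma^{-1}\log(2d\Theta/\gamma)\big)$ elements, for every window size.*

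*Proof.* The space bound follows from Theorem 2.

We claim that an invalid target satisfies $\mathrm{OPT}_t\le(2R+1)\tau$. If its running instance has read the whole window, this follows from Theorem 1. Otherwise the previous instance returned inside the window. Since $\tau$ is invalid, that instance started before the window and did not return in Line 3. The window is then covered by the elements it processed without returning, its last element, and the elements of the running instance. These parts contribute at most $R\tau$, $\tau$, and $R\tau$, respectively.

If $\mathrm{OPT}_t>0$, the target $f_{\min}$ is valid. Indeed, its instance returns exactly at the elements of positive singleton utility, and does so in Line 3. Let $\tau$ be the largest valid target. Either $2\tau$ is an invalid target, or $\tau\ge df_{\max}/\gamma\ge\mathrm{OPT}_t$. In both cases $\mathrm{OPT}_t\le2(2R+1)\tau$. Validity does not depend on the rounding, so Theorem 1 gives $\mathbb Ef(S_\tau)\ge\tau/17$. ∎

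## IV. Lower Bounds

We now show that the exponents of Theorem 3 are optimal in the two regimes of Section I.

**Theorem 4.** *Let $\mu\ge1$ be an integer, let $s=d/\mu$ be sufficiently large, and let $\delta\in(0,1]$. Consider append-only streams with $f(S)=|S|$ and $\|c(v)\|=\delta$ for all $v$, and randomized one-pass algorithms that buffer at most $2^\mu/\delta$ elements.*

*(a) There is a convex budget in $\mathbb R^d$ on which every such algorithm has ratio at most $s^{-1/2}\,2^{O(\log^{2/3}s)}$.*

*(b) If $\delta$ is fixed and $s$ is sufficiently large in terms of $\delta$, there is a convex budget in $\mathbb R^d$ on which every such algorithm has ratio at most $s^{-1}\,2^{O(\log^{2/3}s)}$.*

In the hard streams, each element is a guess of bits that are revealed later. All correct guesses fit in the budget together, but few typical guesses do. We encode guesses by labels that depend on the past, in the spirit of tree codes [18]. The nesting of time scales is inspired by Qiu's lower bounds for martingales in iterated $L_p(L_q)$ spaces [19].

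**Labels.** Fix a large integer $L$, and put $b=2^L$ and $h=L^2$. Take the complete ordered $b$-ary tree of depth $h+L$. A *key* $\omega$ assigns a bit to each node of depth $1,\ldots,h$. We count a node among its own ancestors.

Let $i\le h$, let $w$ be a node of depth at least $i$, and let $g\in\{0,1\}^h$ be a *guess*. The *$i$-th history* of $(w,\omega,g)$ consists of

- the bits that $\omega$ gives to the left siblings of the ancestors of $w$ at depths $1,\ldots,i$, and
- the guessed bits $g_1,\ldots,g_i$.

A guess is *true* for $(w,\omega)$ if it agrees with $\omega$ on the path to $w$. It is *flipped* if it disagrees with $\omega$ at every bit on that path. These choices define the true and flipped histories.

Fix an integer $B\in[1,b]$ and an alphabet $\Sigma$ of size $6bB$. For each $i\le h$, a *labeling* assigns a symbol of $\Sigma$ to every pair of a node at depth $i+L$ and an $i$-th history. For a leaf $w$, the *label* of $(w,\omega,g)$ is the word in $\Sigma^h$ whose $i$-th symbol is given by the ancestor of $w$ at depth $i+L$ and the $i$-th history.

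Given keys $\omega,\omega_1,\ldots,\omega_B$, call a leaf *caught* if, for every $i$, the $i$-th symbol of its flipped label under $\omega$ equals the $i$-th symbol of its true label under some $\omega_l$. The index $l$ may depend on $i$.

**Lemma 3.** *There is a labeling under which every tuple of keys catches at most $b^LH$ leaves, where $H=B\,4^{h+L}$.*

A direct union bound over all keys is too expensive. The proof counts only those key bits that can still affect the outcome. The delay of $L$ levels keeps their number below the number of surviving nodes that we allow.

*Proof.* For a given tuple, a node at depth $i+L$ *passes* if the symbol of its flipped $i$-th history under $\omega$ equals the symbol of its true $i$-th history under some $\omega_l$. A node is *alive* if all its ancestors of depth greater than $L$ pass. The caught leaves are exactly the alive leaves.

Put $N_y=Bb^L4^y$. We choose the symbols level by level so that every tuple has at most $N_y$ alive nodes at depth $y$. This holds trivially for $y\le L$. Suppose that the symbols at depths below $i+L$ are fixed and the bound holds there. Write $N=N_{i+L}$, and choose the symbols at depth $i+L$ independently and uniformly.

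Explore a tuple as follows. For $y=0,\ldots,i-1$, read the bits of all $B+1$ keys at the children of the alive nodes of depth $y$. This is well defined. Whether a child of an alive node passes depends only on the bits at the children of its ancestors more than $L$ levels above it, and those ancestors are alive. For the same reason, the bits read determine all alive nodes of depth $i+L-1$, as well as the $i$-th histories of their children. The number of bits read is at most

$$(B+1)\,b\sum_{y<i}N_y\le\tfrac23\,b^2N_i=\tfrac23N .$$

So the exploration has at most $2^{2N/3}$ outcomes.

Fix an outcome. At most $bN/4$ nodes of depth $i+L$ have an alive parent. Call such a node *exceptional* if its flipped history under $\omega$ equals its true history under some $\omega_l$. In that case, each of its ancestors at depths $1,\ldots,i$ is the leftmost child of its parent on which $\omega$ and $\omega_l$ differ. For each $l$, this determines the ancestor at depth $i$. Hence at most $Bb^L\le N/2$ nodes are exceptional.

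Every other node passes with probability at most $B/|\Sigma|=1/(6b)$. These events are independent, since different nodes use different symbols. The expected number of them that occur is at most $N/24$. By the Chernoff bound, at least $N/2$ occur with probability at most $(e/12)^{N/2}\le2^{-N}$.The union bound over the outcomes is below 1. Thus one choice of symbols leaves at most $N$ alive nodes for every tuple. At the leaves, $N_{h+L}=b^LH$. ∎

**Budgets.** We turn labels into sets of resources in two ways.

- For part (a), take $B=1$. A label $\sigma$ at a leaf $w$ uses the single resource $(w,\sigma)$. There are at most $b^{h+L}(6b)^h=2^{2L^3+O(L^2)}$ resources.
- For part (b), take $B=b$. A label $\sigma$ at a leaf $w$ uses the $h$ resources $(w,i,\sigma_i)$. There are at most $6hb^{h+L+2}=2^{L^3+O(L^2)}$ resources.

Let $x(\omega)$ be the indicator vector of the resources used by the true labels of all leaves under $\omega$. Remove the resources that no key uses, and let $D$ be the number left. The down-closure $K_0$ of the convex hull of the vectors $x(\omega)$ is a convex budget. Our budget is the Cartesian product of

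$$\nu=2^{h+3}(\mu+L^3)$$

copies of $K_0$, which we call *blocks*.

**Streams.** Choose independent uniform keys $\omega^1,\ldots,\omega^\nu$, one per block. The stream has one *step* for each of the $k=b^h=2^{L^3}$ nodes of depth $h$, taken from left to right.

At step $t$, for every tuple of guesses $(g^1,\ldots,g^\nu)$, the stream presents $\lfloor1/\delta\rfloor$ elements in a fixed order. In block $j$, each of these elements costs $\delta$ on the resources used by the labels of $(w,\omega^j,g^j)$ for the leaves $w$ below $t$. Its other costs are zero.

*Proof of Theorem 4.* In block $j$, the cost of an element is at most $\delta x(\omega')$, where $\omega'$ is obtained from $\omega^j$ by writing $g^j$ along the path to $t$. Since also $K_0\subseteq[0,1]^D$, every element has norm exactly $\delta$. The elements whose guesses are all true cost at most $x(\omega^j)$ together in block $j$. Therefore

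$$\mathrm{OPT}\ge k\lfloor1/\delta\rfloor\ge k/(2\delta). \tag{4}$$

Call an element of step $t$ *ordinary* if its guess is the flipped one in at least $\nu2^{-h-1}$ blocks. Up to the end of step $t$, the stream depends only on the bits of nodes whose subtrees lie entirely to the left of $t$. So the buffer at that moment is independent of the key bits on the path to $t$.

For each buffered element of step $t$, the number of flipped guesses is thus binomial with parameters $\nu$ and $2^{-h}$. By the Chernoff bound, the element fails to be ordinary with probability at most $\exp(-\nu2^{-h}/8)=e^{-\mu-L^3}$. Every output element was in the buffer at the end of its own step. The expected number of output elements that are not ordinary is therefore at most

$$k\cdot\frac{2^\mu}\delta\cdot e^{-\mu-L^3}\le\frac1\delta . \tag{5}$$

Next we show that every feasible set $S$ of ordinary elements satisfies

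$$|S|\le2^{h+1}H/\delta. \tag{6}$$

*For part (a),* let $F_j$ be the set of resources used by the flipped labels of all leaves under $\omega^j$. By Lemma 3, every $x(\omega')$ has total mass at most $b^LH$ on $F_j$. The same then holds for every vector in $K_0$. An element with a flipped guess in block $j$ places mass $\delta b^L$ on $F_j$. So $S$ has at most $H/\delta$ such elements for each $j$. Every member of $S$ is counted in at least $\nu2^{-h-1}$ blocks, which gives (6).

*For part (b),* fix a block $j$. The cost of $S$ in this block is at most $\mathbb E\,x(\omega')$ for some distribution on keys. Each resource that $S$ uses has load at least $\delta$. A sample of $B$ independent keys therefore misses it with probability at most $e^{-\delta B}$. Since $B=2^L$ and $\ln D=O(L^3)$, we have $De^{-\delta B}<1$ for large $L$. Hence some keys $\omega_1,\ldots,\omega_B$ together use every resource that $S$ uses in the block.

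If an element of $S$ at step $t$ has a flipped guess in block $j$, then $(\omega^j,\omega_1,\ldots,\omega_B)$ catches all $b^L$ leaves below $t$. By Lemma 3, this happens for at most $H$ steps. Summing over the blocks shows that $S$ meets at most $2^{h+1}H$ steps.

For any leaf $w$, every vector in $K_0$ has total mass at most 1 on the resources $(w,1,\cdot)$. Each element of the step above $w$ puts mass $\delta$ there. So $S$ has at most $1/\delta$ elements per step, and (6) follows.

By (4)–(6), the expected ratio over the keys and the algorithm's randomness is at most

$$\frac{2(2^{h+1}H+1)}{k}=2^{-L^3+O(L^2)} .$$

Some fixed choice of keys satisfies the same bound.

It remains to choose $L$. Let $\kappa=2$ in part (a) and $\kappa=1$ in part (b). The dimension $\nu D$ is at most $\mu\,2^{\kappa L^3+CL^2}$ for an absolute constant $C$. Take the largest $L$ for which this is at most $d$, and pad with unused resources. Then $\kappa L^3=\log s-O(L^2)$, and the ratio is at most $s^{-1/\kappa}2^{O(\log^{2/3}s)}$. ∎

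Theorems 3 and 4 together give the table in Section I.

**Corollary 1.** *Let $1/\gamma$ and $\Theta$ be polynomial in $d$, and let $\mu$ be an integer with $16\log d\le\mu=o(d)$. With a buffer of $2^\mu/\gamma$ elements, the best ratio guaranteed for all convex budgets is*

- *$(\mu/d)^{1/2\pm o(1)}$ if $\delta\le1/\sqrt{d\mu}$;*
- *$d^{-1\pm o(1)}$ if $\delta$ is constant and $\mu=d^{o(1)}$.*

*This holds both for append-only streams and for sliding windows of unrestricted size.*

*Proof.* Put $s=d/\mu$ and $m=\lfloor\mu/(8\log s)\rfloor$. For large $d$, we have $m\ge1$, $r\le16s\log s$, and $6r\le s^2$. Thus $(6r)^{2m}\le2^{\mu/2}$. Since $2^{\mu/2}\ge d^8$, the buffer of Theorem 3 is at most $2^\mu/\gamma$. Its ratio is $\Omega(1/(\sqrt s\log s+\delta d))$, which gives the guarantee in both regimes.

For hardness in the first regime, apply Theorem 4(a) with all costs of norm $\gamma$. In the second, apply Theorem 4(b) with $\mu+\lceil\log(1/\gamma)\rceil=d^{o(1)}$ in place of $\mu$. ∎

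## V. Conclusion

We extended RSS over streams and sliding windows from $d$ knapsacks to arbitrary convex budgets on $d$ resources. In the parameter range of Corollary 1, ConvexWindow attains the optimal exponents. For constant costs and $\mu=d^{o(1)}$, a loss of nearly $d$ is unavoidable. For small costs, the loss is essentially the square root of $d/\mu$. Two gaps remain: the subpolynomial factor in Theorem 4, and the optimal exponent for costs between the two regimes.

## References

[1] Y. Wang, Y. Li, and K.-L. Tan, "A sliding-window framework for representative subset selection," in *ICDE*, 2018.

[2] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," in *KDD*, 2014.

[3] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, "The one-way communication complexity of submodular maximization with applications to streaming and robustness," *J. ACM*, 2023.

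[4] M. Hajiaghayi, D. Mittal, and M. Monemizadeh, "Optimal streaming submodular maximization over matroids and knapsacks," arXiv:2612.11684, 2026.

[5] Q. Yu, E. L. Xu, and S. Cui, "Submodular maximization with multi-knapsack constraints and its applications in scientific literature recommendations," in *IEEE GlobalSIP*, 2016.

[6] N. Buchbinder and J. Naor, "Online primal-dual algorithms for covering and packing," *Math. Oper. Res.*, 2009.

[7] Y. Azar et al., "Online algorithms for covering and packing problems with convex objectives," in *FOCS*, 2016.

[8] T. Kesselheim, M. Molinaro, and S. Singla, "Supermodular approximation of norms and applications," in *STOC*, 2024.

[9] D. Aleman Espinosa, S. Ibrahimpur, and C. Swamy, "Approximation algorithms for norm-budgeted packing problems," arXiv:2607.12437, 2026.

[10] G. Ya. Lozanovskii, "On some Banach lattices," *Siberian Math. J.*, 1969.

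[11] M. K. Warmuth, J. Liao, and G. Rätsch, "Totally corrective boosting algorithms that maximize the margin," in *ICML*, 2006.

[12] C. Chekuri, K. Quanrud, and M. R. Torres, "$\ell_1$-sparsity approximation bounds for packing integer programs," arXiv:1902.08698, 2019.

[13] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, 2014.

[14] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," in *IPCO*, 2007.

[15] J. Chen, H. L. Nguyen, and Q. Zhang, "Submodular maximization over sliding windows," arXiv:1611.00129, 2016.

[16] A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam, "Submodular optimization over sliding windows," in *WWW*, 2017.

[17] M. Borassi, A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam, "Better sliding window algorithms to maximize subadditive and diversity objectives," in *PODS*, 2019.

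[18] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, 1996.

[19] Y. Qiu, "On the UMD constants for a class of iterated $L_p(L_q)$ spaces," *J. Funct. Anal.*, 2012.
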